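# A First-Moment Proof of a Confidence Bound for Differential Entropy Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential entropy (DE) is often estimated by averaging the negative logarithm of a kernel density estimate over held-out samples. In their work on the KNIFE estimator, Pichler et al. (2022) gave a finite-sample confidence bound for this procedure, valid for all Lipschitz densities supported on the unit cube. Their proof controls the estimated and the true density separately at every sample. We give a simpler proof that works with the ratio of the two. The mean relative error at a fresh sample is at most the mean $L^1$ error of the density estimate, so one application of Markov's inequality handles all samples together. No exponential concentration inequality, union bound over the samples, or treatment of small density values is needed. Under the same assumptions, the resulting bound implies the original one and reduces its first term by at least a factor of $N$, the number of held-out samples.

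## 1. Introduction

Information measures serve as training objectives throughout machine learning, and in practice they must be estimated from finitely many samples. For DE, a classical approach is to insert a kernel density estimate (Rosenblatt, 1956; Parzen, 1962) into a Monte-Carlo average (Ahmad & Lin, 1976). Pichler et al. (2022) built the trainable estimator KNIFE on this approach. Their main theorem is an explicit confidence bound for the underlying Parzen-Rosenblatt estimator.

The difficulty in proving such a bound is the singularity of the logarithm. A compactly supported Lipschitz density takes arbitrarily small positive values, and where it does, a small error in the density may cause a large error in its logarithm. In this paper, we show that these regions need no separate attention. The relative error at $x$ carries a factor $1/p(x)$, samples fall at $x$ with density $p(x)$, and the two cancel in expectation.

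### 1.1. Contributions

1. We prove the main theorem of Pichler et al. (2022, Thm. 1), including its explicit form (their Thm. 2), from one first-moment estimate and the inequalities of Markov and Chebyshev. The complete proof is in Appendix A.

2. The same argument gives a stronger result. The first error term is divided by $N$, and the logarithmic factor disappears from the condition on the sample sizes.

### 1.2. Existing Proofs and Related Works

**DE estimation.** Plug-in estimators are surveyed by Beirlant et al. (1997). For Lipschitz densities that may approach zero, Han et al. (2020) determine minimax rates and Pichler et al. (2020) give a confidence bound for a histogram method. Both works analyze estimators different from the one considered here. The only earlier proof we know of the bound in question is that of Pichler et al. (2022). We keep two of its standard steps: the computation of the kernel bias, and Chebyshev's inequality for the Monte-Carlo error. The cancellation above also appears in their Lemma 4, in the form $\mathbb E[1/p(X)]\le1$, where it serves to exclude samples of small density.

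**Likelihood ratios.** Writing an $L^1$ distance as the mean deviation of a likelihood ratio from one is classical. So is the principle that the likelihood ratio of $N$ samples is close to one when this distance is much smaller than $1/N$; see Le Cam (1986) for the general theory. Our contribution is to notice that an elementary form of this principle suffices here. Lian (2007) studies held-out likelihood ratios of density estimates, using an inequality of Wong & Shen (1995) for the upper tail. His bound on the lower tail needs a finite second moment of the log-ratio, which fails in the present setting (see Section 2.3).

## 2. The Plug-in Estimator

In this section we define the estimator, compare the two proofs, and state the convergence result.

### 2.1. Limitations of the Existing Proof

Let $X\sim p$ be a random vector in $\mathbb R^d$ with DE $\mathrm h(X):=-\int p(x)\log p(x)\,\mathrm dx$. Logarithms are natural. We are given two independent sets of i.i.d. samples from $p$, denoted $\mathcal D_{\mathrm x}=\{X_n\}_{n=1}^N$ and $\mathcal E=\{X'_m\}_{m=1}^M$. For a kernel density $\kappa$ and a bandwidth $w>0$, put

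$$
\hat p(x):=\frac1{Mw^d}\sum_{m=1}^M\kappa\Big(\frac{x-X'_m}{w}\Big),
\qquad
\widehat{\mathrm h}:=-\frac1N\sum_{n=1}^N\log\hat p(X_n).
\tag{1}
$$

Both proofs compare $\widehat{\mathrm h}$ with the average

$$
\widehat{\mathrm h}_{\mathrm{Oracle}}:=-\frac1N\sum_{n=1}^N\log p(X_n).
$$

Pichler et al. (2022) do so in three stages, with one lemma for each:

- McDiarmid's inequality, the bias estimate, and a union bound over $n$ make every $|\hat p(X_n)-p(X_n)|$ small.
- A tail bound for $1/p(X)$ and a second union bound over $n$ make every $p(X_n)$ at least $\delta/(3N)$, where $\delta$ is the permitted failure probability.
- A perturbation inequality for the logarithm, proved in two cases, combines these two facts at each sample.

This approach needs a density threshold and $2N$ exceptional events. It also charges every sample the worst-case error, so nothing is gained by averaging.

### 2.2. The Total Relative Error

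We instead consider

$$
R_n:=\frac{\hat p(X_n)}{p(X_n)},
\qquad
S:=\sum_{n=1}^N|R_n-1|,
\tag{2}
$$

which are well defined because $p(X_n)>0$ almost surely. The quantity to be controlled is

$$
\widehat{\mathrm h}_{\mathrm{Oracle}}-\widehat{\mathrm h}=\frac1N\log\prod_{n=1}^NR_n .
\tag{3}
$$

The product is close to one whenever $S$ is small, and the denominators $p(X_n)$ cancel in $\mathbb E[S]$. One exceptional event, that $S$ is large, therefore replaces the $2N$ events above. The factor $1/N$ in (3) is kept.

### 2.3. Convergence Analysis

Suppose that $p$ is $L$-Lipschitz, that $\kappa$ is bounded, and that both are supported on $[0,1]^d$.

**Theorem 1.** *Fix $\delta>0$. There is an explicit $\varepsilon(N,M,w)\in[0,\infty]$ satisfying*

$$
\mathrm P\big\{|\widehat{\mathrm h}-\mathrm h(X)|\le\varepsilon(N,M,w)\big\}\ge1-\delta,
$$

*which tends to zero whenever $N\to\infty$,*

$$
Nw\to0,\qquad\text{and}\qquad\frac{N^2}{w^{2d}M}\to0 .
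\tag{4}
$$

This contains Theorem 1 of Pichler et al. (2022), which requires $N^2\log N/(w^{2d}M)\to0$. The formula for $\varepsilon$ is given by Theorem 2 in Appendix A.

Here and in the original theorem, the value $\varepsilon=\infty$ must be allowed for small $M$. With probability $1/(M+1)$, the first coordinate of $X_1$ is smaller than that of every $X'_m$. In that case $\hat p(X_1)=0$ and $\widehat{\mathrm h}=\infty$. This is also why we take the mean of $|R_n-1|$ and not of $|\log R_n|$.

## 3. Concluding Remarks

We derived the confidence bound of Pichler et al. (2022), in a stronger form, from the mean of the total relative error.

The kernel enters the proof only through a bound $\eta$ on $\mathbb E\int_{[0,1]^d}|\hat p-p|\,\mathrm dx$. Inequality (6) below therefore holds for any density estimate that is independent of $\mathcal D_{\mathrm x}$ and satisfies such a bound. This includes KNIFE when its parameters are fitted on separate data. We do not bound the $L^1$ error attained by gradient-based training, so an unconditional guarantee for KNIFE is left for future work.

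# Appendix

## A. Bounding the Error

The assumptions and constants are those of Pichler et al. (2022). Write $\mathcal X:=[0,1]^d$ and $\|x\|:=\sum_k|x_k|$. The probability densities $p$ and $\kappa$ vanish outside $\mathcal X$, and $|p(x)-p(y)|\le L\|x-y\|$ for all $x,y\in\mathbb R^d$. The constants

$$
C_1:=\int p(x)\log^2p(x)\,\mathrm dx,\qquad
C_2:=L\int\|u\|\,\kappa(u)\,\mathrm du,\qquad
K_{\max}:=\sup_u\kappa(u)
$$

are finite. We abbreviate

$$
\eta:=\frac{K_{\max}}{w^d\sqrt M}+C_2w .
\tag{5}
$$

**Theorem 2.** *Let $0<\delta\le1$ and suppose that $t:=2N\eta/\delta<1$. Then the inequality*

$$
|\mathrm h(X)-\widehat{\mathrm h}|\le-\frac1N\log(1-t)+\sqrt{\frac{2C_1}{N\delta}}
\tag{6}
$$

*holds with probability greater than $1-\delta$.*

For comparison, Theorem 2 of Pichler et al. (2022) gives, at the same confidence level,

$$
|\mathrm h(X)-\widehat{\mathrm h}|\le-\log(1-t_0)+\sqrt{\frac{3C_1}{N\delta}},
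\qquad
t_0:=\frac{3NK_{\max}}{w^d\delta}\sqrt{\frac{\log\frac{6N}\delta}{2M}}+\frac{3NC_2w}\delta,
\tag{7}
$$

provided that $t_0<1$. Since $\log(6N/\delta)>1$ and $3/\sqrt2>2$, we have $t\le t_0$. Hence (6) applies whenever (7) does, and implies it term by term.

The proof uses one lemma about the ratios in (2).

**Lemma 3.** *For every $n$, we have $\mathbb E|R_n-1|\le\eta$.*

*Proof.* For fixed $x$, the value $\hat p(x)$ is an average of $M$ i.i.d. variables in $[0,K_{\max}/w^d]$, each with mean $\int\kappa(u)p(x-wu)\,\mathrm du$. Thus,

$$
\begin{aligned}
\mathbb E|\hat p(x)-p(x)|
&\le\sqrt{\operatorname{Var}\hat p(x)}+\int\kappa(u)\,|p(x-wu)-p(x)|\,\mathrm du\\
&\le\frac{K_{\max}}{w^d\sqrt M}+C_2w=\eta .
\end{aligned}
$$

As $X_n$ has density $p$ and is independent of $\hat p$,

$$
\mathbb E|R_n-1|=\int_{\{p>0\}}\frac{\mathbb E|\hat p(x)-p(x)|}{p(x)}\,p(x)\,\mathrm dx\le\eta\operatorname{vol}(\mathcal X)=\eta .
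\qquad\square
$$

*Proof of Theorem 2.* By Lemma 3, $\mathbb E[S]\le N\eta$, so Markov's inequality gives $\mathrm P\{S>t\}<N\eta/t=\delta/2$. (It is strict because $t\,\mathrm P\{S>t\}<\mathbb E[S]$ unless $\mathrm P\{S>t\}=0$.)

Suppose that $S\le t$, and put $a_n:=|R_n-1|<1$. Iterating $(1-a)(1-b)\ge1-a-b$ gives the Weierstrass inequality $\prod_n(1-a_n)\ge1-S$. Since also $1-a_n\le R_n\le1+a_n\le1/(1-a_n)$,

$$
1-t\;\le\;\prod_{n=1}^N(1-a_n)\;\le\;\prod_{n=1}^NR_n\;\le\;\prod_{n=1}^N\frac1{1-a_n}\;\le\;\frac1{1-t}.
$$

By (3), this says that $|\widehat{\mathrm h}_{\mathrm{Oracle}}-\widehat{\mathrm h}|\le-\frac1N\log(1-t)$.

The i.i.d. average $\widehat{\mathrm h}_{\mathrm{Oracle}}$ has mean $\mathrm h(X)$ and variance at most $C_1/N$. By Chebyshev's inequality, $|\mathrm h(X)-\widehat{\mathrm h}_{\mathrm{Oracle}}|\le\sqrt{2C_1/(N\delta)}$ except with probability at most $\delta/2$. Both estimates therefore hold with probability greater than $1-\delta$, and adding them gives (6). $\square$

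*Proof of Theorem 1.* For $\delta>1$, take $\varepsilon=0$. Otherwise, let $\varepsilon$ be the right-hand side of (6) if $t<1$, and $\infty$ if $t\ge1$. Conditions (4) give $N\eta\to0$, so $t\to0$ and $\varepsilon\to0$. $\square$

The following two remarks are not needed for the theorems.

**Uniformity in $p$.** The bound depends on $p$ only through $L$ and $C_1$. Since $p$ vanishes on the boundary of $\mathcal X$, we have $p\le L/2$, and so $C_1\le\sup_{0<s\le L/2}s\log^2s$. One function $\varepsilon$ therefore serves all $L$-Lipschitz densities supported on $\mathcal X$.

**Dependence on the bandwidth.** A variable $Z\in[0,B]$ satisfies $\operatorname{Var}Z\le B\,\mathbb E[Z]$, so $\operatorname{Var}\hat p(x)\le K_{\max}\mathbb E[\hat p(x)]/(w^dM)$. Moreover, $\int_{\mathcal X}\sqrt{\mathbb E[\hat p(x)]}\,\mathrm dx\le1$ by the Cauchy-Schwarz inequality. Using these two facts in the proof of Lemma 3 shows that the lemma and Theorem 2 also hold with $\eta=\sqrt{K_{\max}/(w^dM)}+C_2w$. The second condition in (4) can thus be weakened to $N^2/(w^dM)\to0$.
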